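\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Restarted EM Converges Globally for General Agnostic Mixtures, at Near-Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an agnostic mixture problem, $k$ parametric functions are fitted to data that follow no generative model. Existing guarantees for Expectation Maximization (EM) in this setting are local. They need a good initial point and nearly realizable, separated data, and they stop at an error floor.

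We give a global guarantee with none of these restrictions. Let the base loss be smooth and $m$-strongly convex with gradients bounded by $G$, let $\beta$ be the inverse temperature, and put $\lambda=\beta G^2/m$. We show that gradient EM with a randomized E-step, started anywhere and run on any data set, finds an $\eps$-global minimizer of the mixture log-loss in $O(\log(1/\eps))$ iterations with probability at least about $\eps^{(k-1)\lambda/2}$. Hence the number of restarts needed is polynomial in $1/\eps$ and independent of the dimension. The exponent is optimal up to rounding $\lambda$: every algorithm that uses loss values and gradients needs $\Omega(\eps^{-(k-1)(\lceil\lambda\rceil-1)/2})$ passes over the data. Without smoothness the complexity remains polynomial. Without strong convexity it is $\exp(\Theta(1/\eps))$, and restarted EM attains this too.
\end{abstract}

\section{Introduction}
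\label{sec:intro}
Let data points $z=(x,y)$ come from a distribution $\cD$ about which we make no modeling assumption. We wish to explain them by a list $\bth=(\theta_1,\ldots,\theta_k)$ of $k\ge2$ parameters in $\R^d$. A \emph{base} loss $F(z;\theta)$ measures how well one parameter fits one point. This agnostic mixture problem was posed for linear regression in \cite{pal,gm} and for general strongly convex and smooth base losses by Ghosh \cite{ghosh}.

For an inverse temperature $\beta>0$, EM shares a point among the components according to the soft-min probabilities
\begin{equation*}
p_j(z;\bth)=\frac{e^{-\beta F(z;\theta_j)}}{\sum_{l=1}^k e^{-\beta F(z;\theta_l)}}.
\end{equation*}
Gradient EM then moves $\theta_j$ against $\E[p_j(z;\bth)\nabla F(z;\theta_j)]$. This is gradient descent on the \emph{mixture log-loss}
\begin{equation}\label{eq:loss}
\cL(\bth)=-\frac1\beta\,\E_{z\sim\cD}\log\Big(\frac1k\sum_{j=1}^k e^{-\beta F(z;\theta_j)}\Big).
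\end{equation}
When $e^{-\beta F}$ is a density, minimizing $\cL$ is maximum likelihood for an equally weighted mixture. The function $\cL$ is not convex in general.

The guarantee of \cite{ghosh} assumes that the iterates start near the optimum, that every data point is fitted almost perfectly by one optimal component, and that it is fitted badly by all the others. It uses fresh samples in each iteration and ends at an error floor. That paper asks whether strong convexity, smoothness and re-sampling are needed.

A more basic question is whether EM finds the best fit at all when no good starting point is supplied. In practice one restarts the algorithm and keeps the best run \cite{pal}. The standard bounds on the number of trials are exponential. Searching the parameter space costs $(1/\eps)^{O(kd)}$, and guessing the assignment of a small sample \cite{inaba,kss,pal} costs $\exp(\mathrm{poly}(k/\eps))$. We show that EM does exponentially better than both, once its E-step samples labels. We also show that no other first-order method does substantially better than EM.

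\subsection{Setup}
Parameters lie in a compact convex set $\Theta\subset\R^d$ of diameter at most $D$. We take $F(\cdot;\theta)$ to be integrable, and $\nabla F$ denotes a measurable choice of subgradient in $\theta$. The first assumption below holds throughout. The other two are used only where stated.

\begin{assumption}\label{as:convex}
For every $z$, the function $F(z;\cdot)$ is convex on $\Theta$ and $\|\nabla F(z;\theta)\|\le G$ there.
\end{assumption}
\begin{assumption}\label{as:strong}
Every $F(z;\cdot)$ is $m$-strongly convex on $\Theta$.
\end{assumption}
\begin{assumption}\label{as:smooth}
Every $F(z;\cdot)$ is $M$-smooth on $\Theta$.
\end{assumption}

The hypotheses of \cite{ghosh} imply all three on the unit ball, with $G=\epsilon_1+2M$, where $\epsilon_1$ is the gradient misspecification parameter of that paper. For bounded data, ridge-regularized linear and logistic regression satisfy all three. Regularized support vector machines satisfy the first two, and the unregularized versions of these problems satisfy the first. We use two scale-free quantities,
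\begin{equation*}
\lambda=\beta G^2/m,\qquad \kappa=M/m .
\end{equation*}

Fix any global minimizer $\bth^*$ of $\cL$ over $\Theta^k$. Write $p_j^*(z)=p_j(z;\bth^*)$ and $\pi_j=\E p_j^*(z)$. A list $\bth$ is \emph{$\eps$-optimal} if $\cL(\bth)\le\cL(\bth^*)+\eps$. It is \emph{$\eps$-accurate} if, in addition,
\begin{equation*}
\frac m2\sum_{j=1}^k\pi_j\|\theta_j-\theta_j^*\|^2\le\eps ,
\end{equation*}
where $m=0$ in the absence of Assumption~\ref{as:strong}.

The target in \cite{gm,ghosh} is the soft-min loss $\cL_{\rm soft}=\E\sum_jp_j(z;\bth)F(z;\theta_j)$, and the target in \cite{pal} is the min-loss $\cL_{\min}=\E\min_jF(z;\theta_j)$. Since $\cL=\cL_{\rm soft}+\beta^{-1}\E\,\KL(p\,\|\,\mathrm{Unif}[k])$, we have
\begin{equation*}
\cL_{\min}\le\cL_{\rm soft}\le\cL\le\cL_{\min}+\beta^{-1}\log k .
\end{equation*}
So an $\eps$-optimal list minimizes both of these losses to within $\eps+\beta^{-1}\log k$. We work with $\cL$ because it is the function that EM descends. Moreover, Proposition~\ref{prop:soft} shows that no algorithm minimizes $\cL_{\rm soft}$ to arbitrary accuracy at a dimension-free cost.

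To compare algorithms, we let $\cD$ be uniform on a finite data set and treat $F$ as a black box. A \emph{query} at $\theta\in\Theta$ returns $F(z;\theta)$ and $\nabla F(z;\theta)$ for every data point, so it is one pass over the data. For a class of instances, $N(\eps)$ is the least number of queries with which some randomized algorithm outputs an $\eps$-optimal list, with probability at least $1/2$, on every instance. The dimension, the set $\Theta$ and the data set are arbitrary.

\subsection{Summary of Contributions}
We prove the following bounds on $N(\eps)$ as $\eps\to0$, with $\lambda>1$ and $\kappa>1$ in the first two lower bounds. Each upper bound is attained by restarting a randomized gradient EM from an arbitrary point.

\begin{center}
\footnotesize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ccc}
\hline
Assumptions & Restarted EM & Any algorithm\\
\hline
1, 2, 3 & $\eps^{-(k-1)\lambda/2-o(1)}$ & $\Omega(\eps^{-(k-1)(\lceil\lambda\rceil-1)/2})$\\
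1, 2 & $\eps^{-k\lambda/2-1-o(1)}$ & $\Omega(\eps^{-(k-1)(\lceil\lambda\rceil-1)/2})$\\
1 & $e^{O(k\beta G^2D^2/\eps)}$ & $e^{\Omega(\beta G^2D^2/\eps)}$\\
\hline
\end{tabular}
\end{center}

The upper bounds come from one principle. If the M-step, viewed as an online learning algorithm, has regret $R$, then EM with sampled labels finds the global optimum with probability at least about $e^{-\beta R}$. Strong convexity makes $R$ logarithmic in the number of steps, so this probability is only polynomially small. The method in the first row converges exponentially fast on its successful runs and reuses one data set throughout. We also minimize the population loss from a number of samples that does not depend on $d$.

The table answers the question of \cite{ghosh} about the base loss. For a dimension-free polynomial bound, smoothness can be dropped and strong convexity cannot.

\subsection{Other Related Works}
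Under a generative model, EM converges locally \cite{bwy}, and globally for some two-component problems \cite{dtz}. With three or more Gaussian components it has bad local optima \cite{jin}. Over-parameterization restores global convergence under separation of order $\sqrt d$ \cite{zhou}, and nearly this much separation can be necessary \cite{zhang}.

Sampling in the E-step is classical \cite{celeux,wei,delyon}. Analyses of such methods give convergence to stationary points or local optima \cite{delyon,karimi}. Drawing each label from the current fit also underlies sequential imputation in Bayesian computation \cite{klw}. We know of no earlier dimension-free polynomial bound on the probability that these methods reach the global optimum.

The closest global results in the agnostic setting concern the min-loss. For linear regression, \cite{pal} enumerates all partitions of a subsample whose size grows like $d/\eps^2$. For strongly convex and smooth losses, \cite{ding} adapts $k$-means++ and obtains the approximation ratio $O(\kappa^2\log k)$.

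Our proofs use several known tools: the EM decomposition of the likelihood \cite{dlr,nh}, regret bounds for online gradient descent \cite{zinkevich,hak}, a descent inequality for noisy gradients \cite{lan}, geometrically growing batches \cite{fs}, and hidden bumps for lower bounds \cite{ny}. The new steps are the use of regret to bound the relative entropy between two runs of EM, and the construction of the hard instances.

\subsection{Notation}
We write $[k]=\{1,\ldots,k\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\Pi$ for the projection onto $\Theta$. Logarithms are natural. The letters $c,C$ denote positive constants that may change between occurrences.

\section{Main Results: Algorithms and Theoretical Guarantees}

\subsection{Algorithms}
Algorithm~\ref{alg:sem} is the simplest stochastic form of gradient EM. It reads one point, samples a label from the soft-min probabilities, and updates that component.

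\begin{algorithm}[ht]
\caption{Stochastic Gradient EM}\label{alg:sem}
\begin{algorithmic}[1]
\STATE \textbf{Input:} any $\bth^{(0)}\in\Theta^k$, step sizes $\gamma_1,\gamma_2,\ldots$, independent samples $z_0,\ldots,z_{T-1}\sim\cD$
\FOR{$t=0,\ldots,T-1$}
\STATE Draw a label $J_t\sim p(z_t;\bth^{(t)})$.
\STATE If this is the $s$-th occurrence of the label $j=J_t$, set
\[\theta_j^{(t+1)}=\Pi\big(\theta_j^{(t)}-\gamma_s\nabla F(z_t;\theta_j^{(t)})\big).\]
Leave the other components unchanged.
\ENDFOR
\STATE \textbf{Output:} $\bar\bth=\frac1T\sum_{t<T}\bth^{(t)}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:mcem} works on a fixed data set, with $\cD$ its empirical distribution. The vector $g_j$ is the usual gradient EM direction. The vector $\xi_j$ is the mean-zero error of a Monte Carlo E-step with $B_t$ sampled labels. It depends only on the counts of the $nk$ possible pairs $(z,J)$, which form one multinomial vector. An iteration therefore costs $k$ queries, however large $B_t$ is.

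\begin{algorithm}[ht]
\caption{Monte Carlo Gradient EM}\label{alg:mcem}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$ data points, any $\bth^{(0)}\in\Theta^k$, $\alpha\in(0,1/10]$
\STATE Let $\nu=\alpha/\kappa$ and $\Lambda=2\lambda+\log k+1$.
\STATE Set $\gamma_j=\alpha e^{U_j}/M$, with $U_1,\ldots,U_k$ independent and uniform on $[0,\Lambda]$.
\FOR{$t=0,\ldots,T-1$}
\STATE Draw $B_t=\lceil(1-\nu)^{-t}\rceil$ independent pairs $(z_i,J_i)$ with $z_i\sim\cD$ and $J_i\sim p(z_i;\bth^{(t)})$.
\STATE For all $j\in[k]$, with $p_j(z)=p_j(z;\bth^{(t)})$, set
\begin{align*}
&g_j=\E_{z\sim\cD}\big[p_j(z)\nabla F(z;\theta_j^{(t)})\big],\\
&\xi_j=\frac1{B_t}\sum_{i}\big(\mathbf 1\{J_i=j\}-p_j(z_i)\big)\nabla F(z_i;\theta_j^{(t)}),\\
&\theta_j^{(t+1)}=\Pi\big(\theta_j^{(t)}-\gamma_j(g_j+\xi_j)\big).
\end{align*}
\ENDFOR
\STATE \textbf{Output:} $\bth^{(T)}$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
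The first result has explicit constants and needs no smoothness.

\begin{theorem}[Global convergence]\label{thm:sem}
Under Assumptions~\ref{as:convex} and~\ref{as:strong}, let
\begin{equation*}
\gamma_s=\frac1{ms},\qquad R_T=\frac{kG^2}{2m}\log\Big(1+\frac{2T}k\Big).
\end{equation*}
Under Assumption~\ref{as:convex} alone, let $\gamma_s=(D/G)\sqrt{k/T}$ and $R_T=GD\sqrt{kT}$. In either case, for every $\cD$, every initial point and every $u\in(0,1/2]$, the output of Algorithm~\ref{alg:sem} is $R_T/(uT)$-accurate with probability at least
\begin{equation*}
\frac14\exp\Big(-\frac{\beta R_T}{1-u}\Big).
\end{equation*}
\end{theorem}

In the strongly convex case, $e^{-\beta R_T}=(1+2T/k)^{-k\lambda/2}$. Restarts boost the success probability, and they can share their samples.

\begin{corollary}[Restarts]\label{cor:restart}
Let $\delta\in(0,1/2)$ and $R_T/T\le\eps/16$. Draw $\lceil\log_2(3/\delta)\rceil$ blocks of $T$ samples, and run Algorithm~\ref{alg:sem} on each block $\lceil4e^{8\beta R_T}\log(3/\delta)\rceil$ times. Return the output with the least log-loss on
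\begin{equation*}
\big\lceil CG^2D^2\big(\beta R_T+\log(1/\delta)\big)/\eps^2\big\rceil
\end{equation*}
further samples, where $C$ is universal. With probability at least $1-\delta$, the result is $\eps$-optimal for the population loss.
\end{corollary}

Our second result has a smaller exponent and an exponential rate of convergence. Define
\begin{gather*}
\sigma_j^2=\E\big[p_j^*(z)(1-p_j^*(z))\|\nabla F(z;\theta_j^*)\|^2\big],\\
\tau=\frac\beta m\sum_{j=1}^k\frac{\sigma_j^2}{\pi_j}.
\end{gather*}
Jensen's inequality gives $\sigma_j^2\le G^2\pi_j(1-\pi_j)$, and hence
\begin{equation}\label{eq:tau}
\tau\le(k-1)\lambda .
\end{equation}

\begin{theorem}[Sharper exponent]\label{thm:mcem}
Let Assumptions~\ref{as:convex}--\ref{as:smooth} hold. There are $c,\eps_0>0$, depending only on $(k,\lambda,\kappa,\alpha)$, with the following property. For every data set, every initial point and every $\eps\le\eps_0$, Algorithm~\ref{alg:mcem} with
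\begin{equation*}
T=\big\lceil(1+\alpha)(\kappa/\alpha)\log(1/\eps)\big\rceil
\end{equation*}
returns an $(\eps G^2/m)$-accurate list with probability at least $c\,\eps^{(1+8\alpha)\tau/2}$.
\end{theorem}

The next theorem shows that the worst-case exponent in \eqref{eq:tau} is a property of the problem and not only of EM.

\begin{theorem}[Optimality]\label{thm:lower}
Fix $k,\beta,G$ and $m<M$ with $\lambda>1$. For the class defined by Assumptions~\ref{as:convex}--\ref{as:smooth}, as $\eps\to0$,
\begin{equation*}
c\,\eps^{-(k-1)(\lceil\lambda\rceil-1)/2}\le N(\eps)\le\eps^{-(k-1)\lambda/2-o(1)},
\end{equation*}
where $c>0$ depends only on the fixed parameters.
\end{theorem}

\begin{theorem}[No strong convexity]\label{thm:convex}
Fix $k,\beta,G,D$. For the class defined by Assumption~\ref{as:convex} and all small enough $\eps$,
\begin{equation*}
c\,\beta G^2D^2/\eps\le\log N(\eps)\le Ck\beta G^2D^2/\eps ,
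\end{equation*}
with universal $c,C$. The lower bound also holds under Assumption~\ref{as:smooth}, for any fixed $M>0$.
\end{theorem}

\begin{proposition}[Soft-min loss]\label{prop:soft}
Let $k=2$ and $\beta=1$. There are universal constants $m,M,G,\eps>0$ such that, under Assumptions~\ref{as:convex}--\ref{as:smooth} in dimension $d+1$, minimizing $\cL_{\rm soft}$ to within $\eps$ with probability $1/2$ takes at least $e^{d/8}/2-2$ queries.
\end{proposition}

All proofs are in Section~\ref{sec:proofs}.

\begin{remark}[Tightness]
The ratio of the two exponents in Theorem~\ref{thm:lower} tends to one as $\lambda\to\infty$. Their difference tends to zero as $\lambda$ decreases to any positive integer.
\end{remark}

\begin{remark}[Critical temperature]
For twice differentiable $F$, the second derivative of $\cL$ along $(u_1,\ldots,u_k)$ is at least $(m-\beta G^2)\E\sum_jp_j\|u_j\|^2$. So $\cL$ is strongly convex for $\lambda<1$, as in deterministic annealing \cite{rose}. Theorem~\ref{thm:lower} gives a lower bound of order $\eps^{-(k-1)/2}$ as soon as $\lambda>1$.
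\end{remark}

\begin{remark}[Missing information]
When $\nabla^2F=mI$, as for spherical Gaussian mixtures, $\tau$ is the trace of the matrix known as the fraction of missing information. The largest eigenvalue of this matrix is the local rate of EM \cite{dlr}. Theorem~\ref{thm:mcem} shows that its trace bounds the exponent of the global search.
\end{remark}

\begin{remark}[Separation]
Separation is not needed, but it lowers the exponent. Suppose that at $\bth^*$ each point has one component whose loss is smaller than all the others by $\Delta$. Then $\sum_jp_j^*(1-p_j^*)\le2ke^{-\beta\Delta}$, so $\tau\le2k\lambda e^{-\beta\Delta}/\min_j\pi_j$.
\end{remark}

\begin{remark}[Constants]
The bounds are polynomial for fixed $k$ and $\lambda$. They involve the dimension only if $\lambda$ or the other problem constants do. We have not optimized $c$ and $\eps_0$ in Theorem~\ref{thm:mcem}, and Theorem~\ref{thm:sem} is the more informative bound at moderate accuracy.
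\end{remark}

\subsection{Proof Sketch}
Compare the real run with a \emph{guided} run, in which labels are drawn from $p^*$. The guided run is stochastic gradient descent on a convex function $Q$ that is minimized at $\bth^*$, so it converges from any starting point. Each sampled label adds at most $\beta(Q(\bth^{(t)})-Q(\bth^*))$ to the relative entropy between the two runs. This step uses the global optimality of $\bth^*$. The total relative entropy is thus at most $\beta$ times the regret of the guided run, and this bounds how unlikely it is for the real run to behave in the same way.

For Theorem~\ref{thm:lower}, we start from a mixture of $k$ distributions on $r+1$ symbols. This model has $\lambda\approx r$, and its optimal lists form a manifold of dimension $(k-1)r$. We hide a dip of depth of order $\eps$ and width of order $\sqrt\eps$ on this manifold. The difficulty is that $F$ sees one component at a time, so a search in only $r$ dimensions would find the dip. We therefore add coordinates in which, at the optimum, each component records the positions of all the others.

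\subsection{Conclusion and Open Problems}
Restarted EM with sampled labels solves general agnostic mixtures globally, and its cost is close to the best possible for a black-box method. Two gaps remain. For strongly convex and smooth losses, the exponent is determined only up to the rounding of $\lambda$. For convex losses, our bounds on $\log N(\eps)$ differ by a factor of order $k$. It is also open whether particular losses, such as the squared loss, admit faster algorithms that look inside $F$.

\section{Proofs of the Theorems}
\label{sec:proofs}
The four auxiliary lemmas are stated and proved in Section~\ref{sec:aux}.

\emph{Shorthand:} Define the convex functions
\begin{gather*}
Q_j(\theta)=\E[p_j^*(z)F(z;\theta)],\\
\cE(\bth)=\sum_{j=1}^k\big(Q_j(\theta_j)-Q_j(\theta_j^*)\big).
\end{gather*}
By Lemma~\ref{lem:em}, each term of $\cE$ is nonnegative, and $\cE(\bth)\le\eps$ implies that $\bth$ is $\eps$-accurate.

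Let $\PP$ be the law of all pairs $(z,J)$ drawn by the algorithm. Let $\PP^*$ be their law in the guided run, where each label is drawn from $p^*(z)$ and the update formulas are unchanged. The iterates are the same functions of the pairs under both laws. We write $\E^*$ for expectation under $\PP^*$.

\subsection{Proof of Theorem~\ref{thm:sem}}
Consider an update $\theta^+=\Pi(\theta-\gamma\nabla F(z;\theta))$ of component $j$. Since $\Pi$ is nonexpansive, expanding the square and using (strong) convexity gives
\begin{align*}
F(z;\theta)-F(z;\theta_j^*)&\le\Big(\frac1{2\gamma}-\frac m2\Big)\|\theta-\theta_j^*\|^2\\
&\quad-\frac1{2\gamma}\|\theta^+-\theta_j^*\|^2+\frac{\gamma G^2}2 .
\end{align*}
Sum over the $n_j$ updates of this component. For $\gamma_s=1/(ms)$ the distances telescope, and the sum is at most
\begin{equation*}
\frac{G^2}{2m}\sum_{s\le n_j}\frac1s\le\frac{G^2}{2m}\log(1+2n_j).
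\end{equation*}
For constant $\gamma$ and $m=0$, it is at most $D^2/(2\gamma)+\gamma G^2n_j/2$. Now sum over $j$, using $\sum_jn_j=T$ and the concavity of the logarithm. For every sequence of points and labels,
\begin{equation*}
\sum_{t<T}\big[F(z_t;\theta^{(t)}_{J_t})-F(z_t;\theta^*_{J_t})\big]\le R_T .
\end{equation*}
Under $\PP^*$, the $t$-th term has conditional mean $\cE(\bth^{(t)})$ given the past. Therefore
\begin{equation}\label{eq:regret}
\sum_{t<T}\E^*\cE(\bth^{(t)})\le R_T .
\end{equation}

We use \eqref{eq:regret} twice. By convexity, $\E^*\cE(\bar\bth)\le R_T/T$. So by Markov's inequality the event $A=\{\cE(\bar\bth)\le R_T/(uT)\}$ has $\PP^*(A)\ge1-u$. By Lemma~\ref{lem:change}(a), we also have $\KL(\PP^*\|\PP)\le\beta R_T$. Lemma~\ref{lem:change}(b) now gives
\begin{equation*}
\PP(A)\ge\exp\Big(-\frac{\beta R_T+\log2}{1-u}\Big)\ge\frac14e^{-\beta R_T/(1-u)} .
\end{equation*}

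\subsection{Proof of Corollary~\ref{cor:restart}}
Let $A=\{\cE(\bar\bth)\le\eps/2\}$, so that $\PP^*(A^c)\le1/8$. The block $Z=(z_0,\ldots,z_{T-1})$ has the same law under $\PP$ and $\PP^*$. Hence the relative entropy of the conditional laws given $Z$ has mean at most $\beta R_T$.

By two applications of Markov's inequality, with probability at least $1/2$ this relative entropy is at most $4\beta R_T$ and $\PP^*(A\mid Z)\ge1/2$. For such a block, Lemma~\ref{lem:change}(b) gives $\PP(A\mid Z)\ge e^{-8\beta R_T}/4$. So, with probability at least $1-2\delta/3$, some block is of this kind and some run on it is $\eps/2$-optimal.

On any one point, the log-losses of a list and of $\bth^*$ differ by at most $GD$. Let $S$ be the total number of runs. By Hoeffding's inequality, $32G^2D^2\eps^{-2}\log(6S/\delta)$ samples estimate all $S$ excess losses to within $\eps/4$, with probability at least $1-\delta/3$. The selected list is then $\eps$-optimal. Finally, $\log(6S/\delta)\le C(\beta R_T+\log(1/\delta))$.

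\subsection{Proof of Theorem~\ref{thm:mcem}}
Measure $\theta$ in units of $G/m$ and $F$ in units of $G^2/m$. Then $G=m=1$, $M=\kappa$, $\beta=\lambda$, $\gamma_j=\nu e^{U_j}$, and $\tau$ is unchanged. In this proof, $C$ depends only on $(k,\lambda,\kappa,\alpha)$.

\emph{Step sizes.} Strong convexity gives $\|\theta-\theta'\|\le\|\nabla F(z;\theta)-\nabla F(z;\theta')\|\le2$ on $\Theta$. The losses of two components on one point thus differ by at most $2$, and so $\pi_j\ge e^{-2\lambda}/k$. The interval $[\log(1/\pi_j),\log(1/\pi_j)+\alpha]$ therefore lies in $[0,\Lambda]$. With probability $(\alpha/\Lambda)^k$,
\begin{equation}\label{eq:steps}
\nu\le\gamma_j\pi_j\le\nu e^\alpha\quad\text{for all }j .
\end{equation}
We condition on step sizes that satisfy \eqref{eq:steps}.

\emph{The guided run.} Put $b_t=(1-\nu)^{-t}$ and
\begin{align*}
r_{t,j}&=\E^*\|\theta_j^{(t)}-\theta_j^*\|^2,\\
e_{t,j}&=\E^*\big[Q_j(\theta_j^{(t)})-Q_j(\theta_j^*)\big]\ge0,\\
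s_{t,j}&=\E^*\E_z\big[\big(p_j^*(1-p_j^*)+(p_j^*-p_j)^2\big)\|\nabla F(z;\theta_j^{(t)})\|^2\big],
\end{align*}
where $p_j=p_j(z;\bth^{(t)})$. Here $s_{t,j}$ is the second moment under $\PP^*$ of one summand of $\xi_j$, so $s_{t,j}\le1$.

Under $\PP^*$, the conditional mean of $\xi_j$ is $\E_z[(p_j^*-p_j)\nabla F(z;\theta_j^{(t)})]$. Hence $g_j+\xi_j$ is a conditionally unbiased estimate of $\nabla Q_j(\theta_j^{(t)})$, with mean squared error at most $s_{t,j}/b_t$. The function $Q_j$ is $\pi_j$-strongly convex and $\kappa\pi_j$-smooth. Lemma~\ref{lem:descent} and \eqref{eq:steps} give
\begin{equation*}
e_{t+1,j}\le\frac{(1-\nu)r_{t,j}-r_{t+1,j}}{2\gamma_j}+\frac{\nu e^\alpha s_{t,j}}{2\pi_j(1-\alpha e^\alpha)b_t}.
\end{equation*}
For $\nu\le\alpha\le1/10$, we have $e^\alpha/((1-\alpha e^\alpha)(1-\nu))\le1+4\alpha$. Multiply by $b_{t+1}$ and sum over $t$. The distances telescope and $r_{0,j}\le4$, so for every $S\ge1$,
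\begin{equation}\label{eq:tele}
\sum_{t=1}^Sb_te_{t,j}+\frac{b_Sr_{S,j}}{2\gamma_j}\le\frac2{\gamma_j}+\frac{(1+4\alpha)\nu}{2\pi_j}\sum_{t<S}s_{t,j}.
\end{equation}
Using $s_{t,j}\le1$, we first obtain the crude bound
\begin{equation}\label{eq:crude}
r_{t,j}+e_{t,j}\le C(t+1)/b_t\qquad(t\ge0).
\end{equation}

\emph{The relative entropy.} We now refine the bound on $s_{t,j}$. Smoothness gives
\begin{equation*}
\|\nabla F(z;\theta_j)\|^2\le\|\nabla F(z;\theta_j^*)\|^2+2\kappa\|\theta_j-\theta_j^*\| .
\end{equation*}
The partial derivatives of $p_j$ with respect to the $k$ loss values have absolute sum $2\lambda p_j(1-p_j)\le\lambda$. Hence
\begin{equation*}
(p_j-p_j^*)^2\le|p_j-p_j^*|\le\lambda\max_l\|\theta_l-\theta_l^*\| .
\end{equation*}
Together these give $s_{t,j}\le\sigma_j^2+(2\kappa+\lambda)\sum_l\sqrt{r_{t,l}}$. By \eqref{eq:crude}, the last term is summable over $t$, so $\sum_{t<T}s_{t,j}\le T\sigma_j^2+C$. Also $B_t\le b_t+1$ and $\sum_te_{t,j}\le C$. Lemma~\ref{lem:change}(a) and \eqref{eq:tele} now yield
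\begin{align*}
\KL(\PP^*\|\PP)&\le\lambda\sum_{t<T}B_t\sum_je_{t,j}\le C+(1+4\alpha)\frac\tau2\,\nu T\\
&\le C+(1+4\alpha)(1+\alpha)\frac\tau2\log\frac1\eps .
\end{align*}

\emph{Completing the proof.} Let $A=\{\cE(\bth^{(T)})\le\eps\}$. Since $b_T\ge e^{\nu T}\ge\eps^{-1-\alpha}$, Markov's inequality and \eqref{eq:crude} give $\PP^*(A^c)\le C(T+1)\eps^\alpha$. This is at most $\alpha$ for $\eps\le\eps_0$. We have $(1+4\alpha)(1+\alpha)\le(1+8\alpha)(1-\alpha)$, so Lemma~\ref{lem:change}(b) gives
\begin{equation*}
\PP(A)\ge e^{-C}\eps^{(1+8\alpha)\tau/2}.
\end{equation*}
Multiplying by $(\alpha/\Lambda)^k$ removes the conditioning on \eqref{eq:steps}.

\subsection{Proof of Theorem~\ref{thm:lower}}
For the upper bound, repeat Algorithm~\ref{alg:mcem} and keep the output with the least loss. One run and its evaluation cost $k(T+1)$ queries. By Theorem~\ref{thm:mcem} and \eqref{eq:tau}, $O(\eps^{-(1+8\alpha)(k-1)\lambda/2})$ runs suffice, and $\alpha$ is arbitrarily small.

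For the lower bound, let $r=\lceil\lambda\rceil-1$, so $1\le r<\lambda$. Rescaling $F$ and $\theta$ preserves $\lambda$ and $\kappa$, and multiplies $\eps$ by a constant. It lets us take $\beta=1$ and $m$ slightly below $1$, so that $M=\kappa m>1$ and $G^2=\lambda m>r$. Fix $\eta>0$ with
\begin{equation*}
m\le1-3\eta,\qquad1+3\eta\le M,\qquad\sqrt r+3\eta\le G .
\end{equation*}
Call a function \emph{$\eta$-regular} on $\Theta$ if its gradient has norm at most $\sqrt r+\eta$ and its Hessian is within $\eta$ of $I$. Losses that are $3\eta$-regular satisfy Assumptions~\ref{as:convex}--\ref{as:smooth}. Nothing in Steps 1--3 depends on $\eps$.

\emph{Step 1: A non-identifiable mixture.} Let $w$ be uniform on $\{0,\ldots,r\}$. Let $a_w\in\R^r$ be the vertices of a regular simplex, with $\E a_w=0$, $\E a_wa_w^\top=I$ and $\|a_w\|^2=r$. For $u\in\R^r$ put
\begin{equation*}
q_u(w)=e^{\langle a_w,u\rangle}\big/\E_{w'}e^{\langle a_{w'},u\rangle}.
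\end{equation*}
The map $u\mapsto q_u$ is a homeomorphism onto the set of positive functions of $w$ with mean one, and $q_0\equiv1$.

Let $h=1+k(r+1)$, and write $\theta=(u,v)\in\R^r\times\R^h$. At the origin, the function $-\log(q_u(w)-\|v\|^2/2)$ has gradient $(-a_w,0)$ and Hessian $I$. Choose $0<\rho\le k^{-1/2}$ so small that, for every $w$, this function is $\eta$-regular on
\begin{equation*}
\Theta=\{(u,v):\|u\|\le\rho,\ \|v\|\le\rho\}
\end{equation*}
and the argument of the logarithm is at least $1/2$ there.

Choose distinct points $u_1^\circ,\ldots,u_k^\circ$ of norm less than $\rho$ with $\sum_jq_{u_j^\circ}\equiv k$. For example, take $q_{u_j^\circ}=1+t_jf$, where $f\ne0$ has mean zero and the $t_j$ are small, distinct and sum to zero. For all $(u_1,\ldots,u_{k-1})$ in a small ball $\mathcal U\subset\R^{(k-1)r}$ around $(u_1^\circ,\ldots,u_{k-1}^\circ)$, there is a point $u_k$ near $u_k^\circ$ with
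\begin{equation}\label{eq:flat}
\frac1k\sum_{j=1}^kq_{u_j}\equiv1 .
\end{equation}

\emph{Step 2: Coupling the components.} Let $\chi_1,\ldots,\chi_k:\R^r\to[0,1]$ be smooth functions with disjoint supports, with $\chi_j=1$ near $u_j^\circ$. Let $\psi(u)\in\R^{r+1}$ consist of the entry $1$ followed by the exponentials of the coordinates of $u$. Let $\Gamma(u)\in\R^h$ be the unit vector in the direction of the nonzero vector
\begin{equation*}
\Big(1-\sum_j\chi_j(u),\ \chi_1(u)\psi(u),\ \ldots,\ \chi_k(u)\psi(u)\Big).
\end{equation*}
The map $\Gamma$ is smooth and has nonnegative entries. Near $u_j^\circ$ it is supported on the $j$-th block of $r+1$ coordinates. There $u$ is a Lipschitz function of $\Gamma(u)$, recovered by taking logarithms of ratios of entries. Shrink $\mathcal U$ so that each $u_j$ in \eqref{eq:flat} stays in such a neighborhood and has norm at most $\rho$.

A data point is $z=(w,\omega)$, where $\omega$ is uniform on the unit sphere of $\R^h$ and independent of $w$. Define
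\begin{equation*}
F(z;u,v)=-\log\Big(q_u(w)-\frac{\|v\|^2}2+s\langle\omega,\Gamma(u)-v\rangle\Big).
\end{equation*}
For $0<s\le1/8$, the argument is at least $1/4$ on $\Theta$. As $s\to0$, this loss converges in $C^2(\Theta)$ to the function of Step 1, uniformly in $z$. Fix $s>0$ so small that every $F(z;\cdot)$ is $2\eta$-regular.

\emph{Step 3: The global minimizers.} For a list $\bth$, let $\bar q$, $\bar\Gamma$ and $\bar v$ be the averages over $j$ of $q_{u_j}$, $\Gamma(u_j)$ and $v_j$. Then
\begin{equation*}
\cL(\bth)=-\E\log\Big(\bar q(w)-\frac1{2k}\sum_j\|v_j\|^2+s\langle\omega,\bar\Gamma-\bar v\rangle\Big).
\end{equation*}
For $t\in[0,\rho]$ and $|y|\le2$, define
\begin{equation*}
\Psi(t,y)=-\E\log(1-t^2/2+sy\omega_1).
\end{equation*}
Apply Jensen's inequality in $w$, the bound $\frac1k\sum_j\|v_j\|^2\ge\|\bar v\|^2$, and the rotation invariance of $\omega$. They give
\begin{equation*}
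\cL(\bth)\ge\Psi\big(\|\bar v\|,\|\bar\Gamma-\bar v\|\big).
\end{equation*}
The function $\Psi$ is even and strictly convex in $y$, so $\partial_y\Psi>0$ for $y>0$. The unit vectors $\Gamma(u_j)$ have nonnegative inner products, so $\|\bar\Gamma\|\ge k^{-1/2}$. Thus $\|\bar\Gamma-\bar v\|\ge k^{-1/2}-\|\bar v\|\ge0$, and every list satisfies
\begin{equation}\label{eq:L0}
\cL(\bth)\ge L_0:=\min_{0\le t\le\rho}\Psi(t,k^{-1/2}-t).
\end{equation}
The function being minimized has derivative $-\partial_y\Psi(0,k^{-1/2})<0$ at $t=0$. So the minimum is attained at some $t_0>0$.

Take any point of $\mathcal U$, complete it by \eqref{eq:flat}, and give all $k$ components the same second coordinate
\begin{equation*}
V=\frac{t_0}{\sqrt k}\sum_{j=1}^k\Gamma(u_j).
\end{equation*}
The vectors $\Gamma(u_j)$ are now orthogonal, so $\|V\|=t_0$ and $\|\bar\Gamma-V\|=k^{-1/2}-t_0$. Since $\bar q\equiv1$, this list has loss exactly $L_0$.

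Because $t_0>0$, each $u_j$ is a Lipschitz function of the $j$-th block of $V$. For small $\delta$, a grid in $\mathcal U$ therefore gives $S\ge c\delta^{-(k-1)r}$ optimal lists $\bth^1,\ldots,\bth^S$ whose vectors $V^1,\ldots,V^S$ are more than $2\delta$ apart.

\emph{Step 4: Hiding a dip.} Let $\varphi(x)=(1-\|x\|^2)_+^3$. In every dimension, $\|\nabla\varphi\|\le2$ and $\|\nabla^2\varphi\|\le6$. Take $\delta=\sqrt{24\eps/\eta}$ and define
\begin{equation*}
F^i(z;u,v)=F(z;u,v)-4\eps\,\varphi\big((v-V^i)/\delta\big).
\end{equation*}
The Hessian changes by at most $\eta$ and the gradient by $O(\sqrt\eps)$. So $F^i$ is $3\eta$-regular for small $\eps$. It agrees with $F$ outside $W_i=\{(u,v):\|v-V^i\|<\delta\}$, and the sets $W_i$ are disjoint.

By the uniform law of large numbers on the compact set $\Theta^k$, there is a finite data set on which the log-loss of $F$ is everywhere within $\eps$ of $\cL$. Use this data set for all $i$. Under $F^i$, every component of $\bth^i$ gains exactly $4\eps$, so this list has loss at most $L_0-3\eps$. By \eqref{eq:L0}, a list with no component in $W_i$ has loss at least $L_0-\eps$ and is not $\eps$-optimal. Lemma~\ref{lem:needle} gives, for small $\eps$,
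\begin{equation*}
N(\eps)\ge S/2-k\ge c\,\eps^{-(k-1)r/2}.
\end{equation*}

\subsection{Proof of Theorem~\ref{thm:convex}}
Rescale so that $G=D=1$. This preserves $\beta G^2D^2/\eps$. For the upper bound, use Theorem~\ref{thm:sem} with $u=1/2$ and $T=\lceil4k/\eps^2\rceil$. Then $R_T\le3k/\eps$, and $\lceil4e^{6k\beta/\eps}\rceil$ runs of $k(T+1)$ queries each suffice.

For the lower bound, let $d$ be the largest even integer not exceeding $\beta/(6300\eps)$, and let $a=1/(2\sqrt d)$. For small $\eps$ we have $\beta a\le1$. Let
\begin{equation*}
\Theta=\Big\{\theta\in\R^d:\sum_w\theta(w)=0,\ \|\theta\|_\infty\le a\Big\},
\end{equation*}
which has diameter at most $1$. The data points are $w\in[d]$, and
\begin{equation*}
F(w;\theta)=\frac1\beta\log\Big(\frac1d\sum_{w'}e^{\beta\theta(w')/2}\Big)-\frac{\theta(w)}2 .
\end{equation*}
The gradient has norm at most $1/\sqrt2$. The second derivative along $x$ is $\beta/4$ times the variance of the entries of $x$ under weights that lie in $[1/(ed),e/d]$. So $F$ is $\beta/(4ed)$-strongly convex and $O(\eps)$-smooth on $\Theta$. Since $\E_we^{-\beta F(w;\theta)}=1$, Jensen's inequality gives $\cL\ge0$.

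Let $x\in\{\pm a\}^d$ have sum zero. Then $e^{-\beta F(w;x)}+e^{-\beta F(w;-x)}=2$ for all $w$. Form the list with $\lfloor k/2\rfloor$ copies each of $x$ and $-x$, together with $0$ if $k$ is odd. It has loss $0$, and $\E p_j=1/k$ for each $j$.

There are at least $2^d/(d+1)$ such vectors $x$, and a Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ of them. A greedy choice gives at least $e^{d/8}/(d+1)$ vectors at mutual Euclidean distance at least $1/2$. For each chosen $x$, put
\begin{equation*}
F^x(w;\theta)=F(w;\theta)-6\eps\,\varphi\big(4(\theta-x)\big),
\end{equation*}
with $\varphi$ as above. The Hessian changes by at most $576\eps\le\beta/(4ed)$ and the gradient by at most $48\eps$. So $F^x$ satisfies Assumption~\ref{as:convex} and is $O(\eps)$-smooth.

The log-loss on one point is concave in the $k$ loss values, with partial derivatives $p_j$. Under $F^x$, the list above therefore has loss at most $-6\eps\lfloor k/2\rfloor/k\le-2\eps$. A list that avoids the open ball of radius $1/4$ around $x$ has loss at least $0$. These balls are disjoint, so Lemma~\ref{lem:needle} gives $N(\eps)\ge e^{d/8}/(2d+2)-k$.

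\subsection{Proof of Proposition~\ref{prop:soft}}
The soft-min of two values $f_1,f_2$ equals $\min(f_1,f_2)+H(|f_1-f_2|)$, where $H(t)=t/(1+e^t)$. Since $|H'|\le1/2$ on $[0,\infty)$, it is $2$-Lipschitz in the maximum norm. Since $H'<0$ on $[2,\infty)$,
\begin{equation*}
c_0:=\min_{2\le t\le8}\big(H(t)-H(t+1/4)\big)>0 .
\end{equation*}

Take the two data points $z=\pm1$. Let $(u_1,u_2)\in[-1,1]^2$ minimize the soft-min loss for the base loss $2(u-z)^2$, and let $L_0\le H(8)$ be its value. Suppose that the two components' losses differ by less than $2$ at both points. The two signed differences are $8|u_1-u_2|$ apart, so $|u_1-u_2|<1/2$. Then even the min-loss is at least $9/8>H(8)$, a contradiction. So, after relabeling, there is a point $z_0$ at which the loss of $u_2$ exceeds that of $u_1$ by an amount in $[2,8]$.

Let $\Theta=[-1,1]\times\{v\in\R^d:\|v\|\le1\}$, let $m=c_0/6$, and put
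\begin{equation*}
F(z;u,v)=2(u-z)^2+\frac m2\|v\|^2 .
\end{equation*}
Every list has $\cL_{\rm soft}\ge L_0-m$. For a uniformly random unit vector $\omega$, obtain $F^\omega$ by adding $(\langle\omega,v\rangle-1/2)_+^2$ to $F(z_0;\cdot)$. This loss satisfies Assumptions~\ref{as:convex}--\ref{as:smooth} with universal constants.

Under $F^\omega$, the list $((u_1,-\omega),(u_2,\omega))$ has
\begin{equation*}
\cL_{\rm soft}\le L_0+m/2-c_0/2=(L_0-m)-c_0/4 .
\end{equation*}
With $\eps=c_0/5$, a successful output must therefore meet the set $\{\langle\omega,v\rangle>1/2\}$. By the spherical cap bound, a fixed point lies in this set with probability at most $e^{-d/8}$. Lemma~\ref{lem:needle} completes the proof.

\subsection{Auxiliary Lemmas}
\label{sec:aux}

\begin{lemma}[EM decomposition \cite{dlr,nh}]\label{lem:em}
For every $\bth\in\Theta^k$,
\begin{equation*}
\cE(\bth)=\big(\cL(\bth)-\cL(\bth^*)\big)+\frac1\beta\,\E_z\KL\big(p^*(z)\,\|\,p(z;\bth)\big).
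\end{equation*}
Both terms on the right are nonnegative. Each $\theta_j^*$ minimizes $Q_j$ over $\Theta$, and $\cE(\bth)\ge\frac m2\sum_j\pi_j\|\theta_j-\theta_j^*\|^2$.
\end{lemma}

\emph{Proof of Lemma:} Let $\ell(\bth;z)$ be the log-loss on one point, so that $\cL=\E\ell$. Then
\begin{equation*}
\log p_j(z;\bth)=\beta\ell(\bth;z)-\beta F(z;\theta_j)-\log k .
\end{equation*}
Subtract this from the same identity at $\bth^*$, multiply by $p_j^*(z)$, sum over $j$ and take expectations. This gives the formula. The first term is nonnegative because $\bth^*$ is a global minimizer, so $\cE\ge0$. Varying one component at a time shows that $\theta_j^*$ minimizes $Q_j$. The last claim follows because $Q_j$ is $m\pi_j$-strongly convex.

\begin{lemma}[Change of measure]\label{lem:change}
(a) If the algorithm draws $B_t$ pairs in iteration $t$, then
\begin{equation*}
\KL(\PP^*\|\PP)\le\beta\sum_{t<T}B_t\,\E^*\cE(\bth^{(t)}).
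\end{equation*}
(b) For any two laws $P^*,P$ and any event $A$ with $P^*(A)>0$,
\begin{equation*}
P(A)\ge\exp\Big(-\frac{\KL(P^*\|P)+\log2}{P^*(A)}\Big).
\end{equation*}
\end{lemma}

\emph{Proof of Lemma:} (a) Given the past, the pairs of iteration $t$ are independent under both laws, and $z$ has law $\cD$ under both. Each pair contributes $\E_z\KL(p^*(z)\|p(z;\bth^{(t)}))$ to the conditional relative entropy. By Lemma~\ref{lem:em}, this is at most $\beta\cE(\bth^{(t)})$. The chain rule gives the claim.

(b) Apply the data processing inequality to the indicator of $A$. Binary entropy is at most $\log2$, so $\KL(P^*\|P)\ge P^*(A)\log(1/P(A))-\log2$.

\begin{lemma}[Noisy gradient step, cf.\ \cite{lan}]\label{lem:descent}
Let $f$ be $\mu$-strongly convex and $K$-smooth on $\Theta$, and let $0<\gamma<1/K$. Let $\theta\in\Theta$ and $\theta^+=\Pi(\theta-\gamma(\nabla f(\theta)+\zeta))$, where $\E\zeta=0$. For every $\theta'\in\Theta$,
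\begin{align*}
\E f(\theta^+)-f(\theta')&\le\frac{(1-\gamma\mu)\|\theta-\theta'\|^2-\E\|\theta^+-\theta'\|^2}{2\gamma}\\
&\quad+\frac{\gamma\,\E\|\zeta\|^2}{2(1-\gamma K)} .
\end{align*}
\end{lemma}

\emph{Proof of Lemma:} Smoothness and strong convexity give
\begin{align*}
f(\theta^+)-f(\theta')&\le\langle\nabla f(\theta),\theta^+-\theta'\rangle\\
&\quad+\frac K2\|\theta^+-\theta\|^2-\frac\mu2\|\theta-\theta'\|^2 .
\end{align*}
The optimality condition for the projection gives
\begin{align*}
&2\gamma\langle\nabla f(\theta)+\zeta,\theta^+-\theta'\rangle\\
&\qquad\le\|\theta-\theta'\|^2-\|\theta^+-\theta'\|^2-\|\theta^+-\theta\|^2 .
\end{align*}
Finally, $\E\langle\zeta,\theta-\theta'\rangle=0$, and
\begin{equation*}
-\langle\zeta,\theta^+-\theta\rangle-\frac{1-\gamma K}{2\gamma}\|\theta^+-\theta\|^2\le\frac{\gamma\|\zeta\|^2}{2(1-\gamma K)} .
\end{equation*}
Combine the three inequalities and take expectations.

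\begin{lemma}[Hidden set]\label{lem:needle}
Let $i$ be a random index. Suppose that the loss $F^i$ has the same values and gradients as a fixed loss $F$ outside a set $W_i$, and that every successful output for $F^i$ has a component in $W_i$. If $\Pr_i(\theta\in W_i)\le p$ for every $\theta\in\Theta$, then an algorithm that succeeds with probability at least $1/2$ on every $F^i$ needs at least $1/(2p)-k$ queries.
\end{lemma}

\emph{Proof of Lemma:} Fix the random bits of an algorithm with a budget of $q$ queries, and run it on $F$. Its queries and its output make up at most $q+k$ points. With probability at least $1-(q+k)p$ over $i$, none of them lies in $W_i$. In that case the run on $F^i$ is identical and fails. Averaging over the random bits gives $(q+k)p\ge1/2$.

\end{document}
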